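# A converse to Talagrand's deviation inequality for polynomials

Claude

*Autonomous unpublished manuscript*

## Introduction.

Johnson and Schechtman [JS], extending a theorem of Talagrand [T], showed that a function $f$ on $\{0,1\}^n$ satisfies

$$P(|f-M_f|>c)\le 4e^{-c^2/4\sigma^2}\tag{1}$$

under every product probability $P$, provided that $f$ has a convex extension to $[0,1]^n$ with Euclidean Lipschitz constant $\sigma$. Here $M_f$ is a median of $f$. Their Remark 6 raises the problem of computing the least such $\sigma$, which we call $\sigma_2(f)$.

Since one $\sigma$ serves all $P$, it makes sense to ask for a converse. Must a function which is concentrated under every product probability come from a convex Lipschitz function? In general it need not, but we prove that for polynomials of bounded degree it must. If $f$ has degree at most $d$, then

$$\sup_P\,(\operatorname{Var}_Pf)^{1/2}\ \le\ \sigma_2(f)\ \le\ \frac{\pi^2}{2}\,d\,\sup_P\,(\operatorname{Var}_Pf)^{1/2}.$$

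The constant is independent of $n$ and cannot be lowered below $2d$. The same inequality holds on products of arbitrary finite sets. It has a version for $\ell_p$, $1<p<\infty$, in which the optimal factor is of order $d^{2-2/p}$.

It follows that the best convex extension, the best concave extension and the multilinear extension of a polynomial on the cube have Lipschitz constants which agree up to this factor. With no bound on the degree, we show that the worst ratio of the convex constant to the multilinear one has exact order $(n/\log\log n)^{1-1/p}$. As an application we get a deviation inequality for norms of vector-valued polynomials under any measure, product or not, for which convex Lipschitz functions concentrate.

The closest earlier work we know comes from query complexity and, in our language, concerns $p=\infty$. Agarwal and Ben-David [AB] proved that a polynomial $f:\{0,1\}^n\to[0,1]$ of degree $d$ has "fractional certificates" of cost $\pi^2d^2/4$, which gives $\sigma_\infty(f)\le\pi^2d^2/4$. They improved a bound of Lovett and Zhang [LZ], who had related such certificates to distances from convex hulls, and they used a method of Anshu, Ben-David and Kundu [ABK]. That method composes $f$ with a Chebyshev-like polynomial and applies Markov's inequality, and the Claim below is a continuous form of it. Our functions have no bound independent of $n$. The new step is to apply the method to a weighted derivative of $P\mapsto\mathbf E_Pf$, which the variance controls, and to recover $f$ by integrating along a flow.

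## The main results.

Throughout, $1<p<\infty$, $q=p/(p-1)$, and $c_p,C_p$ are positive constants depending only on $p$.

Let $\Omega_1,\dots,\Omega_n$ be finite sets. Let $X_i$ be the space of real measures on $\Omega_i$, with norm $\|m\|=\frac12\sum_\omega|m(\omega)|$. Identifying $\omega$ with $\delta_\omega$, we have

$$\Omega=\Omega_1\times\dots\times\Omega_n\subset\Big(\sum_{i=1}^n\oplus X_i\Big)_p ,$$

and $\operatorname{conv}\Omega$ is the set of product probabilities $P=(P_1,\dots,P_n)$. When $\Omega=\{0,1\}^n$, it is $[0,1]^n$ with the metric of $\ell_p^n$.

For $f:\Omega\to\mathbf R$, let $\sigma_p(f)$ be the infimum of the Lipschitz constants of the convex extensions of $f$ to $\operatorname{conv}\Omega$. A function on $\Omega$ has *degree at most $d$* if it is a sum of functions each depending on at most $d$ coordinates. We always take $d\ge1$. Set

$$f_i^P(\omega)=\int f\,d(P_1\times\dots\times P_{i-1}\times\delta_\omega\times P_{i+1}\times\dots\times P_n)-\mathbf E_Pf,$$

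$$v(f)=\sup_P(\operatorname{Var}_Pf)^{1/2},\qquad v_p(f)=\sup_P\Big(\sum_{i=1}^n\int|f_i^P|^q\,dP_i\Big)^{1/q},$$

where the suprema run over all product probabilities. The functions $f_i^P(x_i)$ are projections of $f-\mathbf E_Pf$ onto mutually orthogonal subspaces of $L_2(P)$, so $v_2(f)\le v(f)$.

**Theorem 1.** *Let $f:\Omega\to\mathbf R$ have degree at most $d$. Then*

$$v(f)\le\sigma_2(f)\le\frac{\pi^2}{2}\,d\,v_2(f)\le\frac{\pi^2}{2}\,d\,v(f),\tag{2}$$

*and for every $1<p<\infty$,*

$$2^{-1/q}v_p(f)\le\sigma_p(f)\le C_p\,d^{2/q}\,v_p(f).\tag{3}$$

**Remark 2:** In [JS], $\Omega_i$ may be any finite set of diameter at most one in a normed space. The barycenter map from our simplex onto the convex hull of such a set is an affine contraction. Hence our embedding gives the smallest $\sigma$ among all those allowed in [JS]. By their Corollary 4, inequality (1) holds on $\Omega$ with $\sigma=\sigma_2(f)$.

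We need a routine duality statement.

**Lemma 3.** *For $f:\Omega\to\mathbf R$ and $\sigma\ge0$ the following are equivalent.*

(i) *$f$ has a convex extension with Lipschitz constant at most $\sigma$.*

(ii) *For every $x\in\Omega$ and every probability $\mu$ on $\Omega$,*
$$f(x)-\int f\,d\mu\le\sigma\|w\|_p,\qquad\text{where } w_i=\mu\{y:y_i\ne x_i\}.$$

(iii) *For every $x\in\Omega$ there is $a(x)\in\mathbf R^n_+$ with $\|a(x)\|_q\le\sigma$ and*
$$f(x)-f(y)\le\sum_{i:\,y_i\ne x_i}a_i(x)\qquad\text{for all }y\in\Omega.\tag{4}$$

**Proof:** The barycenter of $\mu$ is at distance $\|w\|_p$ from $x$, so (i) implies (ii) by Jensen's inequality.

To get (iii) from (ii), apply the minimax theorem to $f(x)-\int f\,d\mu-\sum a_iw_i$. This expression is affine both in $\mu$ and in $a\in\{a\ge0:\|a\|_q\le\sigma\}$.

Given (iii), the function

$$P\mapsto\max_{x\in\Omega}\Big[f(x)-\sum_ia_i(x)\big(1-P_i\{x_i\}\big)\Big]\tag{5}$$

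is convex, is $\sigma$-Lipschitz and extends $f$. ∎

**Proof of Theorem 1:** Let $x$ have law $P$, and let $x^{(i)}$ be $x$ with its $i$th coordinate resampled. By (4), $(f(x)-f(x^{(i)}))_+\le a_i(x)$. The Efron–Stein inequality ([BoLM], Theorem 3.1) says that

$$\operatorname{Var}_Pf\le\sum_i\mathbf E(f(x)-f(x^{(i)}))_+^2,$$

so $v(f)\le\sigma_2(f)$. Also $f_i^P(x_i)=\mathbf E[f(x)-f(x^{(i)})\mid x_i]$. By Jensen's inequality and symmetry, $\int|f_i^P|^q\,dP_i\le2\mathbf E\,a_i(x)^q$, which gives the left side of (3).

For the upper bounds we verify (ii). Fix $x$ and $\mu$; we may assume $w\ne0$. Say that an entire function $\chi$ has *growth $\tau$* if $|\chi(z)|\le C_\varepsilon e^{(\tau+\varepsilon)\sqrt{|z|}}$ for every $\varepsilon>0$. We shall use an entire function $\psi$ of growth $\tau>0$ with

$$\psi(0)=0,\qquad\psi(1)=1,\qquad0\le\psi\le1\ \text{ on }[0,\infty),$$

and such that, for some $A$,

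$$|s\psi'(s)|^p\big(\psi(s)^{1-p}+(1-\psi(s))^{1-p}\big)\le A^ps\quad\text{whenever }s>0,\ 0<\psi(s)<1.\tag{6}$$

For $p=2$ take $\psi(s)=\sin^2(\frac\pi2\sqrt s)$. Then $\tau=\pi$, and (6) is an equality with $A=\pi/2$.

For general $p$ choose an integer $k\ge p/2$ and take

$$\psi(s)=1-S^{2k},\qquad S=\frac{\sin\pi\sqrt s}{\pi\sqrt s},\qquad\tau=2k\pi.\tag{7}$$

Here $s\psi'(s)=-kS^{2k-1}(\cos\pi\sqrt s-S)$, so $|s\psi'|\le2k|S|^{2k-1}$ and

$$|s\psi'|^p(1-\psi)^{1-p}\le(2k)^p|S|^{2k-p}\le(2k)^p.$$

Away from $0$, $\psi$ is bounded below, so the left side of (6) is bounded there. Near $0$ it is $O(s)$, because $\psi(s)\sim k\pi^2s/3$. Thus (6) holds with $A$ depending only on $p$.

Consider vectors $u=(u_{i\omega})$ with nonnegative entries, indexed by $1\le i\le n$ and $\omega\in\Omega_i\setminus\{x_i\}$. Put $s_i=s_i(u)=\sum_\omega u_{i\omega}$, and define a product probability $P(u)$ by

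$$P_i(u)=\delta_{x_i}+\frac{\psi(s_i)}{s_i}\sum_\omega u_{i\omega}(\delta_\omega-\delta_{x_i}).$$

Set

$$\Phi(u)=\mathbf E_{P(u)}f,\qquad D_i=\sum_\omega u_{i\omega}\frac{\partial}{\partial u_{i\omega}},\qquad G=\sum_iw_iD_i\Phi .$$

We record three properties of $G$.

First, $f(y)-f(x)$ is a linear combination of products $\prod_{i\in J}1_{\{y_i=\omega_i\}}$ with $1\le|J|\le d$ and $\omega_i\ne x_i$. Also $D_i[u_{i\omega}\psi(s_i)/s_i]=u_{i\omega}\psi'(s_i)$. Hence:

$(*)$ $G$ is a linear combination of products of at least one and at most $d$ factors $u_{i\omega}\chi(s_i)$, where each $\chi$ is entire of growth $\tau$.

Second, for $s_i>0$ let $Q_i=s_i^{-1}\sum_\omega u_{i\omega}\delta_\omega$. Then

$$D_i\Phi(u)=s_i\psi'(s_i)\int f_i^{P(u)}\,d(Q_i-\delta_{x_i}).\tag{8}$$

If $s_i=0$, then $D_i\Phi(u)=0$. The same holds if $s_i>0$ and $\psi(s_i)\in\{0,1\}$, since then $\psi'(s_i)=0$. In the remaining case $Q_i-\delta_{x_i}$ has a density with respect to $P_i(u)$, equal to $-1/(1-\psi(s_i))$ at $x_i$ and to $1/\psi(s_i)$ elsewhere. Hölder's inequality and (6) give

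$$|D_i\Phi(u)|\le As_i^{1/p}\,\|f_i^{P(u)}\|_{L_q(P_i(u))}.$$

Applying Hölder's inequality once more,

$$|G(u)|\le A\,v_p(f)\Big(\sum_iw_i^ps_i(u)\Big)^{1/p}.\tag{9}$$

Third, for $y\in\Omega$ and $t\ge0$ let $u(y,t)_{i\omega}=e^{-tw_i}1_{\{y_i=\omega\}}$. Then $\Phi(u(y,0))=f(y)$ and $\frac d{dt}\Phi(u(y,t))=-G(u(y,t))$. If $\mu\{y\}>0$, then $u(y,t)\to0$ as $t\to\infty$, and $\Phi(0)=f(x)$. Let $\nu_R$ be the image of the measure $\mu\times dt$ on $\Omega\times[0,R]$ under $(y,t)\mapsto u(y,t)$. We obtain

$$\int f\,d\mu-f(x)=\lim_{R\to\infty}\int G\,d\nu_R,\qquad\int s_i\,d\nu_R=1-e^{-Rw_i}\le1.\tag{10}$$

The rates $w_i$ were chosen to make the last bound the same for all coordinates.

**Claim:** Let $\nu$ be a finite positive measure on $\{u\ge0:\max_is_i(u)\le1\}$ with $\int s_i\,d\nu\le1$ for all $i$. Suppose that $G$ satisfies $(*)$ and that

$$|G(u)|\le B\Big(\sum_i b_is_i(u)\Big)^\alpha\qquad\text{for all }u\ge0,$$

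where $b_i\ge0$, $\sum b_i=1$ and $0\le\alpha\le1$. Then $|\int G\,d\nu|\le\frac92B(\tau d)^{2-2\alpha}$. If $\alpha=\frac12$, then $|\int G\,d\nu|\le B\tau d$.

By (9), the Claim applies to $\nu_R$ with $\alpha=1/p$ and $B=Av_p(f)\|w\|_p$. Together with (10) and Lemma 3, it gives the upper bound in (3). For $p=2$ it gives the constant $A\tau d=\pi^2d/2$ in (2).

To prove the Claim, let $U(t)$ be the sum of the points of a Poisson process with intensity $t\nu$. Thus

$$\mathbf Ee^{\langle\xi,U(t)\rangle}=\exp\Big(t\int(e^{\langle\xi,u\rangle}-1)\,d\nu\Big).\tag{11}$$

Expanding in $\xi$ shows that, for each multi-index $\gamma\ne0$, the moment $m_\gamma(t)=\mathbf E\,U(t)^\gamma$ is a polynomial in $t$ with nonnegative coefficients. Moreover $m_\gamma(0)=0$ and $m_\gamma'(0)=\int u^\gamma\,d\nu$.

Write $G(u)=\sum_{\gamma\ne0}c_\gamma u^\gamma$ and fix $\beta>\tau d$. By Cauchy's estimates, replacing the Taylor coefficients of a function of growth $\tau$ by their absolute values gives another function of growth $\tau$. So $(*)$ yields

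$$\sum_\gamma|c_\gamma|u^\gamma\le C\sum_ie^{\beta\sqrt{s_i(u)}}\qquad(u\ge0),$$

with $C$ depending on $G$ and $\beta$. For $r\ge\beta^2$ put $\lambda=\beta/(2\sqrt r)$. Using $\beta\sqrt s\le\lambda s+\beta^2/(4\lambda)$, then (11), and then the assumptions on $\nu$, we get

$$\mathbf Ee^{\beta\sqrt{s_i(U(r))}}\le\exp\Big(\frac{\beta^2}{4\lambda}+r(\lambda+\lambda^2)\Big)=e^{\beta\sqrt r+\beta^2/4}.$$

Since $|m_\gamma(z)|\le m_\gamma(r)$ for $|z|\le r$, the series $F(z)=\sum c_\gamma m_\gamma(z)$ converges locally uniformly to an entire function of growth $\tau d$. It satisfies $F(0)=0$ and $F'(0)=\int G\,d\nu$. For $t\ge0$ we have $\mathbf E\,s_i(U(t))\le t$, so Jensen's inequality gives

$$|F(t)|=|\mathbf E\,G(U(t))|\le Bt^\alpha.$$

We now use Bernstein's inequality ([B], Chapter 11): if $H$ is entire of exponential type at most $b$ and $|H|\le M$ on $\mathbf R$, then $|H'|\le bM$ on $\mathbf R$. Let $b=\tau d$.

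If $\alpha=\frac12$, take $H(z)=F(z^2)/z$. It has type at most $b$ and is bounded by $B$ on $\mathbf R$, so $|F'(0)|=|H'(0)|\le Bb$.

For general $\alpha$, take $H(z)=F(z^2)\big(\frac{\sin bz}{bz}\big)^2$. It has type at most $3b$ and is bounded by $Bb^{-2\alpha}$ on $\mathbf R$, so $2|F'(0)|=|H''(0)|\le9Bb^{2-2\alpha}$. ∎

On $\{0,1\}^n$, let $\partial_if(x)$ be the value of $f$ with $x_i$ set to $1$ minus its value with $x_i$ set to $0$. Put

$$L_p(f)=\max_x\Big(\sum_i|\partial_if(x)|^q\Big)^{1/q}.$$

The gradient of the multilinear extension of $f$ at $P$ is $(\mathbf E_P\partial_if)_i$. Hence $L_p(f)$ is the Lipschitz constant of that extension on $[0,1]^n\subset\ell_p^n$.

**Corollary 4.** *If $f:\Omega\to\mathbf R$ has degree at most $d$, then $\sigma_p(f)\le C_pd^{2/q}\sigma_p(-f)$. If moreover $\Omega=\{0,1\}^n$, then*

$$\sigma_p(f)\le C_pd^{2/q}L_p(f)\qquad\text{and}\qquad L_p(f)\le C_pd^{2/q}\sigma_p(f).$$

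**Proof:** The first inequality follows from (3), since $v_p(-f)=v_p(f)$. On the cube $|f_i^P|\le|\mathbf E_P\partial_if|$, so $v_p(f)\le L_p(f)$, which gives the second. By (4), $L_p(f)\le\sigma_p(f)+\sigma_p(-f)$, so the third follows from the first. ∎

**Remark 5:** On the cube a single convex extension serves all unconditional norms at once. Take $k=1$ in (7), so that $|s\psi'|\le2$ and $\tau=2\pi$. Then (8) gives $|G|\le2\max_z\sum_iw_i|\partial_if(z)|$. The Claim with $\alpha=0$ and (10) yield

$$f(x)-\int f\,d\mu\le36\pi^2d^2\max_z\sum_iw_i|\partial_if(z)|.$$

By the minimax theorem there is a probability $\mu_x$ such that $a_i(x)=36\pi^2d^2\int|\partial_if|\,d\mu_x$ satisfies (4). For every norm on $\mathbf R^n$ in which the unit vector basis is 1-unconditional, the extension (5) then has Lipschitz constant at most $36\pi^2d^2$ times that of the multilinear extension.

For lower bounds we use the following case of Lemma 3. Let $B_1,\dots,B_m\subset\{1,\dots,n\}$ be disjoint sets of size $K$. Taking $x=0$ and $\mu$ uniform on the indicators $1_{B_j}$, we get

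$$\sigma_p(f)\ge m^{1/q}K^{-1/p}\min_j\big(f(0)-f(1_{B_j})\big).\tag{12}$$

Below, $|x|=\sum x_i$ and $T_k$ is the Chebyshev polynomial of degree $k$.

**Proposition 6.** *Let $\Omega=\{0,1\}^n$, with $n$ unrestricted.*

(a) *For each $d$, the factor $\pi^2d/2$ in (2) cannot be replaced by a number smaller than $2d$.*

(b) *For each $1<p<\infty$, the order $d^{2/q}$ is optimal in (3) and in all three inequalities of Corollary 4.*

**Proof:** (a) Let $\rho(t)=T_d(1-2t)/d$. Then $\rho'(0)=-2d$ and $\sqrt{t(1-t)}\,|\rho'(t)|\le1$ on $[0,1]$. Put $f(x)=\sqrt n\,\rho(|x|/n)$.

If $|x|/n$ has mean $t$ under a product probability, then its variance is at most $t(1-t)/n$ and its fourth central moment is $O(n^{-2})$. Taylor's formula gives $v(f)\le1+O_d(n^{-1/2})$. On the other hand, (12) with $K=1$ gives $\sigma_2(f)\ge n(\rho(0)-\rho(1/n))$, which tends to $2d$.

(b) Let $m=k^2$. Let $h$ be the polynomial of degree $k$ with $h(0)=0$ and

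$$h'(s)=\frac{1-T_k(1-2s/m)}{2s}=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2,\qquad s=m\sin^2\theta.$$

On $(0,m]$ we have $0\le h'(s)\le\min(1,1/s)\le s^{-1/q}$, and on $[0,1]$ we have $h'\ge4/\pi^2$. Integrating, we get for $0<s\le m$ and $0\le s'\le m$

$$h(s)\ge\frac4{\pi^2}\min(s,1),\qquad h(s)-h(s')\le p\,s^{-1/q}(s-s')_+.\tag{13}$$

Split $n=mK$ coordinates into blocks $B_1,\dots,B_m$ of size $K$, and let $\lambda_j$ be the average of $x$ over $B_j$. With $r=\lceil p\rceil$, put

$$g(x)=K^{1/p}h(s),\qquad s=\sum_j\lambda_j^r.$$

The degree of $g$ is at most $rk$. Since $(r-1)q\ge r$, we have $\sum_j\lambda_j^{(r-1)q}\le s$.

By (13) and the convexity of $t^r$, $g$ satisfies (4) with

$$a_i(x)=pr\,(Ks)^{-1/q}\lambda_j^{r-1}\qquad(i\in B_j),$$

and with $a(x)=0$ if $s=0$. Hence $\sigma_p(g)\le pr$, and $v_p(-g)\le2pr$ by (3). By (12), however, $\sigma_p(-g)\ge4k^{2/q}/\pi^2$.

The gradient of $\lambda\mapsto h(\sum\lambda_j^r)$ has $\ell_q$ norm at most $r$ on $[0,1]^m$. By Taylor's formula, $L_p(g)\le r+O_{k,p}(1/K)$, which is at most $r+1$ for large $K$. For $K=1$, the differences at $x=0$ give instead $L_p(g)\ge4k^{2/q}/\pi^2$.

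For $d\ge r$ take $k=\lfloor d/r\rfloor$. Then $-g$ with $K$ large shows optimality in (3) and in the first two inequalities of Corollary 4, and $g$ with $K=1$ shows it in the third. ∎

For $p=2$ and $K=1$ this example has $v(-g)\le4$ and $\sigma_2(-g)\ge4\sqrt n/\pi^2$. So the converse to (1) fails without a restriction on the degree.

For arbitrary $f$ on the cube, (4) trivially gives $\sigma_p(f)\le n^{1/q}L_p(f)$. This can be improved, but only slightly.

**Theorem 7.** *For $1<p<\infty$ and $n\ge3$,*

$$c_p\Big(\frac n{\log\log n}\Big)^{1/q}\le\sup_f\frac{\sigma_p(f)}{L_p(f)}\le C_p\Big(\frac n{\log\log n}\Big)^{1/q},$$

*where $f$ runs over all nonconstant real functions on $\{0,1\}^n$.*

**Proof:** The supremum lies between $1$ and $n^{1/q}$, so we may assume that $n$ is large. Write $x^S$ for $x$ with the coordinates in $S$ flipped.

We begin with the upper bound. Let $L_p(f)\le1$, so that $|f(x)-f(x^S)|\le|S|^{1/p}$. Let $\varepsilon_k(m)$ be the largest value of

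$$\Big|\frac1m\sum_{j=1}^mf(x^{B_j})-f(x)\Big|$$

over all $x$ and all disjoint, possibly empty, sets $B_1,\dots,B_m$ of size at most $k$. Thus $\varepsilon_0(m)=0$. We show that for $k\ge1$ and $1\le l\le m/2$,

$$\varepsilon_k(m)\le\varepsilon_{k-1}(l)+2l(2/m)^{1/q}.\tag{14}$$

Let $A_j$ be a one-point subset of $B_j$, or the empty set if $B_j$ is empty. Let $J$ be a uniformly random $l$-element subset of $\{1,\dots,m\}$, let $j$ be uniform in $J$, and put $A_J=\bigcup_{i\in J}A_i$. Follow the path

$$x\ \to\ x^{A_J}\ \to\ x^{A_J\cup B_j}\ \to\ x^{B_j}.$$

At any point $z$, the average of $|f(z^{A_i})-f(z)|$ over any $N$ indices $i$ is at most $N^{-1/q}$, by Hölder's inequality. Draw the elements of $J$ one at a time. Each is uniform among at least $m/2$ indices, so the first step changes the mean of $f$ by at most $l(2/m)^{1/q}$.

The same bound holds for the third step: condition on $j$ and traverse that step backwards. Given $J$, the second step changes the mean by at most $\varepsilon_{k-1}(l)$. This proves (14).

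Fix integers $\beta\ge2q$ and $N\ge2$. Induction on $k$, with $l=N^{\beta^{k-1}}$ in (14), gives

$$\varepsilon_k(m)\le4k/N\qquad\text{whenever }m\ge N^{\beta^k}.$$

Let $k$ be the largest integer with $M:=(4k^2)^{\beta^k}\le\sqrt n$. Then $k$ has order $\log\log n$, and $\varepsilon_k(M)\le1/k$.

Fix $x$, and call $S$ *bad* if $|S|\le k$ and $f(x)-f(x^S)>1/k$. A maximal disjoint family of bad sets has fewer than $M$ members. Its union $H$ therefore has size at most $k\sqrt n$, and it meets every bad set. Following a standard way of building fractional certificates (cf. [AKPVZ]), put

$$a_i(x)=k^{-1/q}+k\,1_H(i).$$

This satisfies (4) for every $y=x^S\ne x$:

- If $|S|>k$, then $f(x)-f(y)\le|S|^{1/p}\le|S|k^{-1/q}$.
- If $S$ is bad, then $f(x)-f(y)\le k$ and $S$ meets $H$.
- Otherwise $f(x)-f(y)\le1/k\le k^{-1/q}$.

Finally, $\|a(x)\|_q\le(n/k)^{1/q}+k(k\sqrt n)^{1/q}\le C_p(n/\log\log n)^{1/q}$.

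For the lower bound, let $l=\lceil\log_q\log_2n\rceil+2$, $K=2l$ and $m=\lfloor n/K\rfloor$. Take disjoint blocks $B_1,\dots,B_m$ of size $K$, and define

$$t_0=1/m,\qquad t_{i+1}=t_i+\max(t_i,t_i^{1/q}).$$

Then $t_l\ge m^{-q^{-l}}\ge\frac12$, and so $t_K\ge2^{l-1}$. Let $z_j(x)=t_i$ when $x$ has exactly $i$ ones in $B_j$. Put

$$W=\sum_jz_j\ge1,\qquad f=-\log W.$$

Flipping a coordinate of $B_j$ changes $W$ by at most $\max(z_j,z_j^{1/q})$. This quantity is at most $W$, so the values of $W$ at neighbouring points differ by a factor of at most $2$. Hence $|\partial_if|\le2\max(z_j,z_j^{1/q})/W$ for $i\in B_j$, and

$$\sum_i|\partial_if|^q\le2^qK\,W^{-q}\sum_j(z_j^q+z_j)\le2^{q+1}K.$$

On the other hand, $f(0)-f(1_{B_j})\ge\log t_K\ge\frac K4\log2$. By (12), $\sigma_p(f)\ge\frac{\log2}4(mK)^{1/q}$. Thus $\sigma_p(f)/L_p(f)\ge c_pm^{1/q}$, as required. ∎

## An application.

Inequality (1) bounds the deviation of the norm of a Rademacher sum in terms of the variances of its scalar projections. Theorem 1 extends this to polynomials, whose norms need not be convex functions of the variables.

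Let $Y$ be a real normed space. For $Z:\Omega\to Y$ put

$$v(Z)=\sup\{v(y^*\circ Z):y^*\in Y^*,\ \|y^*\|\le1\}.$$

Say that a probability $\mu$ on $\Omega$, not necessarily a product, has *convex concentration with profile $\eta$* if $\mu(|g-M_g|>c)\le\eta(c)$ whenever $\sigma_2(g)\le1$ and $c>0$. Medians are taken with respect to $\mu$.

**Theorem 8.** *Let $Z:\Omega\to Y$ be nonconstant and of degree at most $d$. Then $\sigma_2(\|Z\|)\le\frac{\pi^2}2\,d\,v(Z)$. Consequently, if $\mu$ has convex concentration with profile $\eta$, then for all $c>0$,*

$$\mu\big(\big|\,\|Z\|-M_{\|Z\|}\big|>c\big)\le\eta\Big(\frac{2c}{\pi^2d\,v(Z)}\Big).\tag{15}$$

*For a product probability the right side may be taken to be $4\exp\big(-c^2/(\pi^4d^2v(Z)^2)\big)$. The linear dependence of the deviation on $d$ is optimal, even for the uniform probability on the cube.*

**Proof:** By Theorem 1, each $y^*\circ Z$ with $\|y^*\|\le1$ has a convex extension with Lipschitz constant at most $\frac{\pi^2}2d\,v(Z)$. The supremum of these extensions is a convex extension of $\|Z\|$ with the same bound. This gives (15), and the product case follows from (1).

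For optimality take $h$ as in Proposition 6, with $k=d$ and $p=2$. Let $n\ge d^4$ be even, and let $D$ be the Hamming distance on $\{0,1\}^n$. Put

$$R_z(x)=\frac{\sqrt n}d\,h\Big(\frac{d^2D(x,z)}n\Big).$$

This has degree at most $d$ in $x$, is nonnegative, and vanishes at $x=z$. For $x\ne z$, (13) gives

$$R_z(x)-R_z(y)\le2D(x,z)^{-1/2}\big(D(x,z)-D(y,z)\big)_+ .$$

So (4) holds with $a_i(x)=2D(x,z)^{-1/2}1_{\{x_i\ne z_i\}}$ and $a(z)=0$. Hence $v(R_z)\le\sigma_2(R_z)\le2$. Also by (13),

$$R_z(x)\ge\frac{4d}{\pi^2}\min\Big(\frac{D(x,z)}{\sqrt n},\,1\Big).$$

Let $\varphi(x)$ be $4d/\pi^2$ times the truncation of $(|x|-n/2)/\sqrt n$ to $[-\frac12,\frac12]$. Then $\varphi(z)-R_z(x)\le\varphi(x)$, with equality at $z=x$. Define

$$Z(x)=\big(C+\varphi(z)-R_z(x)\big)_{z\in\{0,1\}^n}\in\ell_\infty^{2^n},$$

with $C$ so large that all entries are positive. Then $v(Z)\le2$ and $\|Z\|=C+\varphi$. By the central limit theorem, for large $n$ the norm $\|Z\|$ differs from its median $C$ by $2d/\pi^2$ with probability at least $0.3$. ∎

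**Remark 9:** Independence enters (15) only through the parameter $v(Z)$, and nothing is required of $\mu$ beyond convex concentration. That property holds for many dependent measures, for instance under the uniform mixing conditions of Samson [S]. For scalar quadratic forms, Adamczak [A] derived the Hanson–Wright inequality from convex concentration with a Gaussian profile.

**Remark 10:** The supremum over $P$ in Theorem 1 cannot be replaced by the uniform probability alone. The quadratic $f(x)=(2|x|-n)^2/n$ has variance less than $2$ under that probability, while (4) at $x=0$ gives $\sigma_2(f)\ge4\sqrt n\,(1-1/n)$. For $d=1$ one has exactly $\sigma_2(f)=2v(f)$ on the cube. For $d\ge2$ we have not determined the best constant in (2), which lies between $2d$ and $\pi^2d/2$.
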